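\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xin}{x^{\mathrm{in}}}
\newcommand{\xout}{x^{\mathrm{out}}}
\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator{\lab}{lab}
\DeclareMathOperator{\done}{done}

\title{The Round Complexity of Distributionally Robust\\ Non-Convex Learning over Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The devices of a network of diameter $D$ hold smooth non-convex losses on $\R^d$. They seek an $\eps$-stationary point of the largest loss, or of its Kullback--Leibler regularization. We determine the worst-case number of communication rounds up to subpolynomial factors. Without regularization it is
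\[
D\cdot\frac{L\Delta}{\eps^2}\cdot\min\Big\{(G/\eps)^{2/3},\ \sqrt d\Big\},
\]
where $L$ is the smoothness constant, $\Delta$ the initial gap, and $G\ge\sqrt{L\Delta}$ a bound on the gradients. A deterministic algorithm attains this on every connected graph with messages of $\tilde{\mathcal O}(d^2)$ bits. The lower bound holds on a graph of degree three, for all randomized protocols with unlimited local computation and messages of any polynomial length. It makes no oracle or linear-span assumption. In high dimension, the bounds match up to logarithms and give the exponent $\eps^{-8/3}$. In that regime, a regularization parameter $\mu$ replaces $G/\eps$ by $G\eps/(\eps^2+L\mu)$. The last factor in the display is absent for the average loss, and it is absent with a parameter server. It is the cost of being robust and decentralized at the same time.
\end{abstract}

\section{Introduction}
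A model trained on the average of $K$ local losses may serve some devices badly. Agnostic federated learning \cite{mohri} therefore minimizes the largest local loss. Ben Issaid, Elgabli and Bennis \cite{source} brought this objective to networks without a parameter server (PS). They considered the min-max problem difficult to decentralize, and added a Kullback--Leibler (KL) penalty of weight $\mu$ that turns it into a sum. Their algorithm, DR-DSGD, has a convergence rate for non-convex losses when $\mu\ge1$ and the gradients are bounded. They left open how to treat the unregularized problem and how to relax the gradient bound.

We answer both questions in terms of communication rounds. Each relaxation has a cost that no algorithm can avoid, and we identify that cost. It is expressed through
\begin{equation}\label{eq:par}
N_\eps=\frac{L\Delta}{\eps^2},\qquad \Gamma=\frac{G\eps}{\eps^2+L\mu}.
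\end{equation}
Here $N_\eps$ is the iteration count of gradient descent, and $\Gamma=G/\eps$ in the unregularized case.

\paragraph{Summary of Contributions.}
\begin{itemize}
\item We give an \textbf{algorithm for every $\mu\ge0$} that takes $\tilde{\mathcal O}(DN_\eps(1+\Gamma)^{2/3})$ rounds. For $\mu=0$, a variant takes $\tilde{\mathcal O}(DN_\eps\sqrt d)$ rounds, so that $G$ enters only through logarithms (Theorem \ref{thm:upper}).
\item Our main result is an \textbf{unconditional lower bound} of $DN_\eps\min\{\Gamma^{2/3},\sqrt d\}$ rounds, up to a subpolynomial factor (Theorem \ref{thm:lower}). The cost of one convex subproblem must be paid afresh for each of the $N_\eps$ descent steps.
\item The lower bound holds in \textbf{low dimension}: $d$ may be an arbitrarily small power of $1/\eps$. The usual chain constructions spend at least one coordinate per descent step. Ours reuses its coordinates and creates no spurious stationary point in doing so.
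\item We obtain a \textbf{separation}. The average loss takes $\mathcal O(DN_\eps)$ rounds on any graph, and the largest loss takes $\mathcal O(N_\eps)$ rounds with a PS. On a graph of degree three and logarithmic diameter, the largest loss can take polynomially more.
\end{itemize}

\paragraph{Paper Organization.}
Section \ref{sec:rel} reviews earlier work and Section \ref{sec:prob} fixes the model. The algorithm is described in Section \ref{sec:alg} and analyzed in Section \ref{sec:conv}. Section \ref{sec:lower} contains the lower bound, and Section \ref{sec:end} concludes. The proofs are in the appendix.

\section{Related Works}\label{sec:rel}
\paragraph{Robust Federated Learning.}
PS-based methods include \cite{mohri,deng,bai}. Over graphs, DR-DSGD \cite{source} treats the KL-regularized problem, and AD-GDA \cite{zecchin} allows any strongly concave regularizer. For $\mu=0$ the problem is non-convex--concave, and first-order methods solve it in $\tilde{\mathcal O}(\eps^{-3})$ iterations \cite{dp,tjno}. This exponent is optimal in first-order oracle models for the general non-convex--concave class \cite{wgy,pzl}. Our algorithm goes below it by using the finite-maximum structure and by exchanging matrices.

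\paragraph{Minimizing the Largest Convex Loss.}
Ball acceleration \cite{ball} yields the exponent $2/3$. The same exponent governs the deterministic matrix-vector complexity of matrix games \cite{ks,kos}. Linear programs can be solved in $\tilde{\mathcal O}(\sqrt d)$ iterations \cite{ls}, and in as many passes over the constraints \cite{lszzz}. Our upper bound combines these ideas with the prox-linear method \cite{dp}. Round lower bounds for two-dimensional linear programs appear in \cite{akz}, and a $\sqrt d$-type lower bound for parallel oracle queries appears in \cite{bjlls}.

\paragraph{Lower Bounds for Decentralized Learning.}
The bounds of \cite{as,lu} for the average loss restrict how devices form their iterates. Non-convex oracle bounds rest on the high-dimensional chain of \cite{cdhs}, and the low-dimensional question was studied in \cite{bm}. We argue by communication complexity instead. Our hard problem is a variant of pointer chasing \cite{nw,yeh}. Hiding pointers in set intersections is an idea from \cite{ack}, and splitting a local search problem between two parties was done in \cite{bdn}. We also use polynomial designs \cite{design} and the simulation of a long path by two parties \cite{dassarma}.

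\section{Notations \& Problem Formulation}\label{sec:prob}
\subsection{Notations}
The norm $\|\cdot\|$ is Euclidean, $\mathcal B(x,r)$ is a closed ball, and $[n]=\{1,\dots,n\}$. The letter $C$ denotes absolute constants that may change from line to line. We write $\smax_\mu(a_1,\dots,a_k)=\mu\log\sum_ie^{a_i/\mu}$ and $\smax_0=\max$. Throughout, $Z\ge16$ is an integer upper bound on $d$, $D$, the bandwidth $B$, $N_\eps$, $G/\eps$ and $L\mu/\eps^2$. The notation $\tilde{\mathcal O}$ hides powers of $\log(KZ)$.

\subsection{Problem Formulation}
Each of the $K\ge2$ vertices of a connected graph is a device with a loss $f_i:\R^d\to\R$. For $\mu\in[0,\infty)$, the objective of \cite{source} is
\begin{equation}
F_\mu(\theta)=\max_{\lambda}\Big\{\sum_i\lambda_if_i(\theta)-\mu\sum_i\lambda_i\log(K\lambda_i)\Big\}=\smax_\mu\big(f_1(\theta),\dots,f_K(\theta)\big)-\mu\log K,
\end{equation}
where $\lambda$ ranges over the simplex. In particular, $F_0=\max_if_i$. For $L$-smooth losses, $F_\mu+\frac L2\|\cdot\|^2$ is convex. Let $\hat\theta$ minimize $F_\mu+L\|\cdot-\theta\|^2$. As usual, $\theta$ is \emph{$\eps$-stationary} if $2L\|\theta-\hat\theta\|\le\eps$. Then $F_\mu$ has a subgradient of norm at most $\eps$ at $\hat\theta$. A point with $\|\nabla F_\mu(\theta)\|\le\eps/2$ is $\eps$-stationary, so our lower bound also covers the gradient norm.

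A \emph{protocol} runs in synchronous rounds. In each round, every device sends $B$ bits to each neighbor. A device knows its own loss completely, as well as the graph and the parameters. Computation and shared randomness are free. Each device must output an $\eps$-stationary point with probability at least $2/3$.

\section{Proposed Solution}\label{sec:alg}
Fix a breadth-first spanning tree. In a \emph{sweep}, the root broadcasts a message, and the tree returns sums or maxima of local quantities. A sweep takes at most $2D$ rounds. Put $R=\eps/(2L)$ and $\delta=LR^2$. At a point $\theta$, the devices jointly hold the convex model
\[
\psi_\mu(x)=\smax_\mu\big((f_i(\theta)+\ip{\nabla f_i(\theta)}x)_{i\in[K]}\big)-\mu\log K .
\]
A \emph{test} has one of two outcomes, where $\kappa_0\ge2$ is an absolute constant fixed in Appendix \ref{app:lp}:
\begin{itemize}
\item it reports \textsc{flat}, and then $\psi_\mu\ge\psi_\mu(0)-\delta$ on $\mathcal B(0,R)$; or
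\item it returns $x$ with $\|x\|\le\kappa_0R$ and $\psi_\mu(x)\le\psi_\mu(0)-\delta/8$.
\end{itemize}

\begin{algorithm}[h]
\caption{\textsc{Distributionally Robust Decentralized Prox-Linear Method}}\label{alg:outer}
\begin{algorithmic}[1]
\STATE $\theta:=0$
\LOOP
\STATE Broadcast $\theta$; device $i$ computes $f_i(\theta)$ and $\nabla f_i(\theta)$
\STATE Run a test. If it reports \textsc{flat}, output $\theta$. If it returns $x$, set $\theta:=\theta+x/(8\kappa_0^2)$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Our first test works for every $\mu$. Set
\[
\mu'=\max\Big\{\mu,\frac{\delta}{8\log K}\Big\},\quad r=\min\Big\{R,\frac{\mu'}{4G}\Big\},\quad \eta=\Big(\frac rR\Big)^{2/3},\quad \Phi(x)=\psi_{\mu'}(x)-\psi_{\mu'}(0)+\frac L8\|x\|^2 .
\]
A \emph{ball step} at $w$ returns $y'\in\mathcal B(w,r)$ and an affine function $\ell$, with $\ell\le\Phi$ on $\mathcal B(0,2R)$ and
\begin{equation}\label{eq:ball}
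\Phi(y')\le \ell(w)-r\|\nabla \ell\|+\eta\delta/16 .
\end{equation}
Algorithm \ref{alg:test} is a form of ball acceleration \cite{ball}, arranged as a level method \cite{lan} to avoid a line search. The second test, for $\mu=0$, solves a linear program.

\begin{algorithm}[h]
\caption{\textsc{Test by Ball Steps}}\label{alg:test}
\begin{algorithmic}[1]
\STATE $y:=0$, $\mathcal P:=\mathcal B(0,R)$
\WHILE{$\mathcal P\ne\emptyset$ and $y$ has been updated fewer than $1/\eta$ times}
\STATE Let $x$ be the point of least norm in $\mathcal P$; get $(y',\ell)$ from a ball step at $(1-\eta)y+\eta x$
\STATE If $\ell(x)>-\frac34\delta+\frac r\eta\|\nabla \ell\|$, set $\mathcal P:=\mathcal P\cap\{\ell\le-\frac34\delta\}$; otherwise set $y:=y'$
\ENDWHILE
\STATE Report \textsc{flat} if $\mathcal P=\emptyset$; otherwise return $y$
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}
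The upper and lower bounds concern the following class, with $N_\eps\ge1$.

\noindent\textbf{Assumption 1. (Smoothness)} Each $\nabla f_i$ is $L$-Lipschitz.

\noindent\textbf{Assumption 2. (Gradient Size)} $\|\nabla f_i\|\le G$ for all $i$.

\noindent\textbf{Assumption 3. (Initial Gap)} $F_\mu(0)-\inf F_\mu\le\Delta$. To fix the number format, we also assume $|f_i(0)|\le Z^{C}\eps^2/L$.

\begin{lemma}\label{lem:ball}
Algorithm \ref{alg:test} is a test. It uses $\tilde{\mathcal O}((1+\Gamma)^{2/3})$ sweeps with messages of $\tilde{\mathcal O}(d^2)$ bits.
\end{lemma}
\begin{proof} See Appendix \ref{app:ball}. \end{proof}

\begin{lemma}\label{lem:lp}
For $\mu=0$, there is a test that uses $\tilde{\mathcal O}(\sqrt d)$ sweeps with messages of $\tilde{\mathcal O}(d^2)$ bits.
\end{lemma}
\begin{proof} See Appendix \ref{app:lp}, which applies the solver of \cite{lszzz}. \end{proof}

\begin{theorem}\label{thm:upper}
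On every connected graph of diameter $D$, Algorithm \ref{alg:outer} finds an $\eps$-stationary point with $\mathcal O(N_\eps)$ evaluations of each loss and gradient, and with messages of $\tilde{\mathcal O}(d^2)$ bits. The number of rounds is
\[
\tilde{\mathcal O}\big(DN_\eps(1+\Gamma)^{2/3}\big)\ \text{ for all }\mu\ge0,\qquad
\tilde{\mathcal O}\big(DN_\eps\min\{(1+\Gamma)^{2/3},\sqrt d\}\big)\ \text{ for }\mu=0 .
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:upper}. \end{proof}

\begin{remark}
If $\mu\ge G\eps/L$, then $\Gamma\le1$, and the bound is that of gradient descent on the average loss, up to logarithms. On a star, the hub collects the whole model $\psi_\mu$ in one round, so $\mathcal O(N_\eps)$ rounds suffice for every $\mu$.
\end{remark}

\section{Lower Bound}\label{sec:lower}
\subsection{Three Ingredients}
The first ingredient is a problem for two parties, Alice and Bob. Fix a finite label set $U$ and $z_0\in U$. Draw $z_1,\dots,z_{N+1}$ independently and uniformly from $U$. For $t\in[N+1]$, the list $E_t$ has $M$ entries. It contains $(z_{t-1},z_t)$ in a uniformly random position, and its other entries are independent uniform pairs. Alice receives the lists with odd $t$, and Bob those with even $t$. In an \emph{exchange}, both send a message of prescribed length at the same time.

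Call the lists \emph{regular} if no label occurs twice, except for the forced occurrence of $z_t$ in $E_t$ and $E_{t+1}$. For regular lists, the parties can jointly recognize $z_t$ without knowing the earlier labels. This is what will allow us to reuse coordinates. It does not help the parties to find $z_N$.

\begin{lemma}\label{lem:path}
Consider a deterministic protocol with fewer than $N$ exchanges and at most $c$ bits in total. If $M\ge1600N^2(2c+\log_2(20N))$, then any function of its transcript equals $z_N$ with probability at most $1/5+1/|U|$.
\end{lemma}
\begin{proof} See Appendix \ref{app:path}. \end{proof}

The second ingredient is a system of linear inequalities that follows $T$ pointers. Fix unit vectors $u_v\in\R^k$, $v\in U$, with $|\ip{u_v}{u_{v'}}|\le1/8$ for $v\ne v'$. Random sign vectors give $k=\lceil256\log|U|\rceil$. Let $q\ge2$ be a power of two and $m\ge1$. Put $T=q^m$ and $\gamma=\lceil(m+1)\log_2|U|\rceil$.

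\begin{lemma}\label{lem:gadget}
For some $d_0\le2(6\gamma q)^{2m+2}$, there are affine functions of $\xi=(x,\xin,\xout)\in\R^{d_0}\times\R^k\times\R^k$, called constraints, with the following properties. There are at most $2T|U|^{m+1}$ public constraints. For each step $t\in\{0,\dots,T-1\}$ and each pair in $U^2$, there are at most $|U|^m$ further constraints. All are $10\sqrt T$-Lipschitz and have values in $[-1,0]$ at $\xi=0$.

Select any pairs at each step, and consider their constraints together with the public ones. Suppose that, for every $t$, the pair $(v_t,v_{t+1})$ is selected at step $t$ and is the only pair selected there that starts with $v_t$. Then:
\begin{itemize}
\item[(a)] For some $x^*$ with $\|x^*\|\le1$, all constraints are at most $0$ at $(x^*,u_{v_0},u_{v_T})$.
\item[(b)] If all constraints are at most $10^{-4}4^{-m}/T$ at $\xi$, and $\|\xin-u_{v_0}\|\le10^{-3}$, then $\ip{\xout}{u_{v_T}}\ge0.99$.
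\end{itemize}
\end{lemma}
\begin{proof} See Appendix \ref{app:gadget}. \end{proof}

The third ingredient is a smooth non-convex counter that runs this one system $n=b^h$ times. It has $h$ levels of $b$ registers, and each register can store a label. When a level is full, its last label is copied to the level above. This invalidates the contents of the lower levels, which can then be used again. Write $\omega=1$ if $h=1$, and $\omega=b$ otherwise.

\begin{lemma}\label{lem:counter}
Let $b\ge2$, $h\ge1$, $n=b^h$, $N=nT$ and $\mu\ge0$. Suppose that $|U|\ge8MN$, and that Alice and Bob each control $|U|^{m+2}$ of the $K$ devices. There are losses in dimension $1+d_0+k(2+bh)$ such that:
\begin{itemize}
\item[(a)] The losses of each party depend only on that party's lists. All other losses are public.
\item[(b)] They are $C^h$-smooth, $F_\mu(0)-\inf F_\mu\le C^hn$, and their gradients have norm at most
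\[
C^h\sqrt n+C4^mT^{3/2}\big(1+\mu\log(K(1+\mu))\big).
\]
\item[(c)] Suppose that the lists are regular and that $F_\mu$ has a subgradient of norm at most $1/(C\sqrt\omega)$ at $\theta$. Then a public rule recovers $z_N$ from any point within distance $0.01$ of $\theta$.
\end{itemize}
\end{lemma}
\begin{proof} See Appendix \ref{app:counter}. \end{proof}

\subsection{Main Result}
\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following holds whenever $G^2\ge L\Delta$, $\mu\ge0$, and $D,B\ge1$ are integers. Put $E=2^{C\sqrt{\log Z\log\log Z}}=Z^{o(1)}$.
\begin{itemize}
\item[(a)] Suppose that $\min\{N_\eps,\Gamma,d\}\ge E$. There is a graph with maximum degree three, $K\le Z^{C\sqrt{\log Z}}$ vertices and diameter at most $D+2\log_2K$, on which every protocol for Assumptions 1--3 needs at least
\[
\frac1E\;D\,N_\eps\,\min\{\Gamma^{2/3},\sqrt d\}\quad\text{rounds.}
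\]
\item[(b)] Suppose that $N_\eps\ge C$, $\Gamma\ge C\log Z$ and $d\ge C(N_\eps+\Gamma^{8/3})\log^2Z$. Then the same holds with $K\le Z^C$ and with the bound $DN_\eps(\Gamma/\log Z)^{2/3}/C$.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix \ref{app:lower}. \end{proof}

Devices know their losses exactly in this theorem, so it also applies when they can only sample them. Combining it with Theorem \ref{thm:upper} gives the exact exponents.

\begin{corollary}
Let $L=\Delta=G=1$ and $d=\lceil\eps^{-a}\rceil$ for a fixed $a>0$. Let $B\ge d^{3}$ and $D\ge\log^3(1/\eps)$ be polynomially bounded in $1/\eps$. Over graphs with diameter at most $D$ and at most $\exp(\log^2(1/\eps))$ vertices, the optimal worst-case number of rounds is, as $\eps\to0$,
\[
D\,\eps^{-2-\min\{2/3,\;a/2\}+o(1)}\ \text{ if }\mu=0,\qquad
D\,\eps^{-2-2(s-1)/3+o(1)}\ \text{ if }\mu=\eps^s,\ 1<s\le2,\ a\ge\tfrac43 .
\]
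\end{corollary}

\subsection{Limitations}
\begin{itemize}
\item \textbf{Graphs.} The lower bound is a worst case over graphs, and it needs many more devices than one link can describe. Without such a condition the root could act as a PS.
\item \textbf{Messages.} The algorithm sends matrices. We do not know whether $\tilde{\mathcal O}(d)$ bits per link suffice for the same round counts.
\item \textbf{Parameters.} The $\sqrt d$ upper bound is proved only for $\mu=0$, and it depends on $\log G$. The lower bound does not cover $G^2<L\Delta$, and in low dimension it loses the factor $E$.
\end{itemize}

\section{Conclusion}\label{sec:end}
The unregularized robust problem can be solved over any connected graph, and a bound on the gradients is needed only inside logarithms. Relative to minimizing the average loss, the number of rounds grows by the factor $\min\{(G/\eps)^{2/3},\sqrt d\}$. In the worst case, neither local computation nor longer messages of polynomial size can reduce this factor by more than a subpolynomial amount.

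\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{lem:ball}}\label{app:ball}
\paragraph{Ball steps.}
The Hessian of $\psi_{\mu'}$ is $1/\mu'$ times the covariance of the vectors $\nabla f_i(\theta)$ under the softmax weights. On $\mathcal B(w,r)$, these weights stay within a factor $e^{1/2}$ of their values at $w$. A variance is a minimum of weighted sums of squares, so $\nabla^2\Phi$ stays within the same factor of $\nabla^2\Phi(w)$. Projected gradient descent on the ball, in the metric $\nabla^2\Phi(w)$, therefore converges linearly at an absolute rate. Each value, gradient or Hessian of $\Phi$ costs $\mathcal O(1)$ sweeps.

At the exact minimizer $y'$ over the ball, the tangent $\ell$ satisfies $\Phi(y')=\ell(w)-r\|\nabla \ell\|$. Moreover, $\frac L4I\preceq\nabla^2\Phi\preceq(L+G^2/\mu')I$. In units of $R$ and $\delta$, all quantities are thus bounded by a power of $KZ$, and inverse-polynomial accuracy suffices. So $\mathcal O(\log(KZ))$ descent steps, with $\mathcal O(\log(KZ))$ bits per number, give \eqref{eq:ball}. We lower the computed tangent by its rounding error to keep $\ell\le\Phi$ on $\mathcal B(0,2R)$.

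\paragraph{Correctness.}
We have $0\le\psi_\mu-\psi_{\mu'}\le\delta/8$. Suppose that $x^*\in\mathcal B(0,R)$ has $\psi_\mu(x^*)\le\psi_\mu(0)-\delta$. Then $\Phi(x^*)\le-\frac34\delta$, so $x^*$ is never removed from $\mathcal P$. Hence a report of \textsc{flat} is correct.

Since $r\le\eta R$, induction gives $\|y\|\le2R$. When $y$ is updated, \eqref{eq:ball} gives
\[
\Phi(y')\le(1-\eta)\ell(y)+\eta \ell(x)-r\|\nabla \ell\|+\tfrac{\eta\delta}{16}\le(1-\eta)\Phi(y)-\tfrac{11}{16}\eta\delta .
\]
After $\lceil1/\eta\rceil$ updates, $\Phi(y)\le-\frac{11}{16}(1-e^{-1})\delta<-\delta/4$. Thus $\psi_\mu(y)\le\psi_\mu(0)-\delta/8$.

\paragraph{Number of steps.}
When $\mathcal P$ is cut, every remaining point is at distance at least $r/\eta$ from $x$. Since $x$ is the projection of $0$ onto the old set, $\|x\|^2$ grows by at least $(r/\eta)^2$. There are therefore at most $1+(R\eta/r)^2=1+1/\eta$ cuts. Finally, $R/r\le1+C\Gamma\log K$. \qed

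\subsection{Proof of Lemma \ref{lem:lp}}\label{app:lp}
We use two published results.
\begin{itemize}
\item For an absolute $\kappa_0\ge2$ and every $d$, there is $A\in\R^{2d\times d}$ with $\|x\|/\kappa_0\le\|Ax\|_1\le\|x\|$ for all $x$ \cite{kashin}.
\item Consider a linear program with $n'$ variables, $m'$ constraints and a unit objective vector. Suppose that its feasible region lies in a ball of radius $R'$ and contains a ball of radius $r'$ with known center. It can be solved to additive error $\delta'$ in $\sqrt{n'}\log(m'R'^2/(r'\delta'))$ passes and $n'^2$ space, both up to polylogarithmic factors \cite[Theorems 1.1 and 7.4]{lszzz}.
\end{itemize}
A pass of this solver accumulates, over the rows, quantities that depend only on the row and on previously stored data \cite[Section 2.2]{lszzz}. It can therefore be carried out by one sweep.

Minimize $t$ over $(x,v,t)\in\R^d\times\R^{2d}\times\R$ subject to
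\[
f_i(\theta)-F_0(\theta)+\ip{\nabla f_i(\theta)}x\le Gt\quad(i\in[K]),\qquad -v\le Ax\le v,\qquad \textstyle\sum_jv_j\le R,\qquad t\le3R .
\]
Device $i$ holds its own row, and the root holds the public rows. The feasible $x$ include $\mathcal B(0,R)$ and lie in $\mathcal B(0,\kappa_0R)$. The feasible region has radius $\mathcal O(R)$. It contains the ball of radius $R/(16d)$ about $(0,\frac R{4d}\mathbf 1,2R)$. Solve the program to error $\delta/(4G)$. If $Gt\le-\delta/2$, return $x$. Otherwise $\psi_0>\psi_0(0)-\frac34\delta$ on $\mathcal B(0,R)$, and we report \textsc{flat}. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Smoothness gives $|F_\mu(\theta+x)-\psi_\mu(x)|\le\frac L2\|x\|^2$. Let $s=1/(8\kappa_0^2)$. If the test returns $x$, convexity of $\psi_\mu$ gives
\[
F_\mu(\theta+sx)\le F_\mu(\theta)-s\delta/8+s^2\kappa_0^2\delta/2=F_\mu(\theta)-s\delta/16 .
\]
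So there are $\mathcal O(\Delta/\delta)=\mathcal O(N_\eps)$ iterations.

Suppose that the test reports \textsc{flat}, and put $x=\hat\theta-\theta$. Strong convexity of the proximal objective gives $F_\mu(\hat\theta)+\frac32L\|x\|^2\le F_\mu(\theta)$. Hence
\[
L\|x\|^2\le\psi_\mu(0)-\psi_\mu(x)\le\delta\max\{1,\|x\|/R\}.
\]
Since $\delta=LR^2$, this forces $\|x\|\le R$, so $\theta$ is $\eps$-stationary. Lemmas \ref{lem:ball} and \ref{lem:lp} give the round counts. \qed

\subsection{Proof of Lemma \ref{lem:path}}\label{app:path}
Logarithms in this proof are in base two. Fix a party, with input $X$, and an exchange $s$. Let $\pi$ be a transcript of the first $s-1$ exchanges. Let $\mathcal X_\pi$ be the set of inputs on which this party sends its messages in $\pi$ in response to those of the other party.

Given $z=(z_1,\dots,z_{N+1})$, the two inputs are independent. They remain independent given $(z,\pi)$. The party's next message then has the law $Q(\cdot\mid z,\pi)$ obtained by conditioning $X$ on $z$ and on $X\in\mathcal X_\pi$.

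Choose $j\in\{s-1,s\}$ odd for Alice and even for Bob. Define $\bar Q(\cdot\mid z_{\le j},\pi)$ in the same way as $Q$, but conditioning on $z_{\le j}$ in place of $z$. Laws conditioned on null events are defined arbitrarily. Call $(z_{\le j},\pi)$ \emph{good} if
\[
\Pr[X\in\mathcal X_\pi\mid z_{\le j}]\ge2^{-c}/(20N).
\]
There are at most $2^c$ transcripts. So, in the real protocol, this pair is bad with probability at most $1/(20N)$.

\paragraph{A message says little about later labels.}
Fix a good pair, and condition on $z_{\le j}$. Let $e$ be the tuple of the party's planted pairs in the lists $E_{j+2},E_{j+4},\dots$. These pairs involve disjoint labels, all later than $z_j$. So all entries of these lists are independent and uniform, and $e$ reads one independent uniform position from each list. The law of $X$ given $z$ depends only on $(z_{\le j},e)$.

For every event $\mathcal A$ determined by $X$,
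\begin{equation}\label{eq:shearer}
\mathrm{KL}\big(\mathrm{law}(e\mid\mathcal A)\,\|\,\mathrm{unif}\big)\le\frac1M\log\frac1{\Pr[\mathcal A\mid z_{\le j}]} .
\end{equation}
Indeed, the $M$ simultaneous cyclic shifts of any tuple of positions partition the entries. Relative entropy with respect to a product measure is superadditive over this partition. Averaging over positions and using convexity gives \eqref{eq:shearer}.

Apply \eqref{eq:shearer} to the intersection of $\mathcal X_\pi$ with each value of the next message, and average. Conditioned on $\mathcal X_\pi$, the joint law of the message and $e$ has relative entropy at most $(2c+\log(20N))/M$ from $\bar Q\otimes\mathrm{unif}$. By Pinsker's inequality, the total variation distance is at most $1/(40N)$. The same bound holds for the marginal law of $e$. The triangle inequality gives
\begin{equation}\label{eq:tv}
\mathbb E_{e\sim\mathrm{unif}}\ \mathrm{TV}\big(Q(\cdot\mid z,\pi),\bar Q(\cdot\mid z_{\le j},\pi)\big)\le\frac1{20N}.
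\end{equation}

\paragraph{Coupling.}
Generate a simulated transcript by drawing every message from $\bar Q$ instead of $Q$. Its first $s-1$ exchanges depend only on $z_{\le s-1}$ and fresh randomness. So $z_{>j}$ is exactly uniform given $(z_{\le j},\pi)$ in the simulation.

Couple the real and simulated transcripts with the same $z$, using maximal couplings for as long as they agree. By \eqref{eq:tv}, evaluated under the simulated law, the first disagreement occurs at a good pair with probability at most $2N/(20N)$. Under the real law, a bad pair occurs with probability at most $2N/(20N)$. So the transcripts agree with probability at least $4/5$. There are fewer than $N$ exchanges, so the simulated transcript is independent of $z_N$. \qed

\subsection{Proof of Lemma \ref{lem:gadget}}\label{app:gadget}
Let $r$ be the least power of two with $r\ge2\gamma q(6\gamma)^m$. Put $\eta_j=2\gamma(6\gamma)^j/r$, so that $\eta_j\le1/q$ for $0\le j\le m$.

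\paragraph{States.}
For $0\le t\le T$, let $t^{(j)}=q^j\lfloor t/q^j\rfloor$. A \emph{state at time $t$} is a map $\sigma:\{t^{(0)},\dots,t^{(m)}\}\to U$. Its restriction $\sigma|_j$ to $\{t^{(j)},\dots,t^{(m)}\}$ is a state at time $t^{(j)}$. Each $(t+1)^{(j)}$ equals $t+1$ or $t^{(j)}$. Hence $\sigma$ and a new label $v'$ determine a state $\sigma+v'$ at time $t+1$. States at times $0$ and $T$ are single labels.

There are at most $2^\gamma$ states at each time. Give them distinct polynomials $h_\sigma$ over $\mathbb F_q$, and distinct polynomials $g_\sigma$ over $\mathbb F_r$, all of degree at most $\gamma$. Two distinct such polynomials agree in at most $\gamma$ points. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$.

\paragraph{Coordinates.}
A \emph{cell of level $j$} is a tuple $(j,t;a_{m-1},\dots,a_j)$, where $t<T$, $q^j$ divides $t$, and $a_i\in\mathbb F_q$. For $j\ge1$, its child $(i,a)$ is $(j-1,t+iq^{j-1};a_{m-1},\dots,a_j,a)$. The single cell of level $m$ is the root. If $\sigma$ is a state at a time $t<T$ with base-$q$ digits $t_i$, define
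\[
\mathcal C_j(\sigma)=\big(j,\ t^{(j)};\ h_{\sigma|_m}(t_{m-1}),\dots,h_{\sigma|_{j+1}}(t_j)\big).
\]
All states at time $T$ share one extra level-zero cell $\mathcal C_0(\sigma)$.

We describe the coordinates of $\bar x=2\sqrt T\,x$. Each cell $\mathcal C$ other than the extra one has a coordinate $\bar x_{\mathcal C}$. Each level-zero cell also has $r^2$ coordinates indexed by $\mathbb F_r^2$. The dimension is at most $2T^2+(T^2+1)r^2\le2(6\gamma q)^{2m+2}$.

Let $\phi_\sigma$ be the normalized indicator of the graph of $g_\sigma$, placed in the $r^2$ coordinates of $\mathcal C_0(\sigma)$. Put $p_\sigma=\ip{\phi_\sigma}{\bar x}$. For $\sigma\neq\sigma'$ we have $0\le\ip{\phi_\sigma}{\phi_{\sigma'}}\le\eta_0/2$, and this inner product is zero if the cells differ.

\paragraph{Constraints.}
The pair $(v,v')$ at step $t$ contributes, for each state $\sigma$ at time $t$ with $\sigma(t)=v$, the constraint
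\begin{equation}\label{eq:chain}
(1+\eta_0)p_\sigma-\eta_0\bar x_{\mathcal C_0(\sigma)}-p_{\sigma+v'} .
\end{equation}
Now let $j\in[m]$, and let $\sigma$ be a state at a time $t<T$ divisible by $q^j$. Let $\mathcal D_i$ be the child $(i,h_\sigma(i))$ of $\mathcal C_j(\sigma)$. We include the public constraint
\begin{equation}\label{eq:wall}
\sum_{i=0}^{q-1}\eta_{j-1}(1+\eta_{j-1})^{q-1-i}(\bar x_{\mathcal D_i}-p_\sigma)-\eta_j(\bar x_{\mathcal C_j(\sigma)}-p_\sigma).
\end{equation}
The remaining public constraints are
\begin{equation}\label{eq:links}
\bar x_{\rm root}-1,\qquad 2\ip{\xin}{u_{\sigma(0)}}-1-p_\sigma\ \ (\sigma\text{ at time }0),\qquad 2p_\sigma-1-\ip{\xout}{u_{\sigma(T)}}\ \ (\sigma\text{ at time }T).
\end{equation}
The counts and the values at zero are immediate. Since $(1+\eta_{j-1})^q\le e$, every constraint is $5$-Lipschitz in $(\bar x,\xin,\xout)$.

\paragraph{Proof of (a).}
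Let $\sigma_t$ be the \emph{true} state at time $t$, given by $\sigma_t(t')=v_{t'}$. Mark all cells $\mathcal C_j(\sigma_t)$. The parent of a marked cell is marked. Let $\bar x$ be $\sum_t\phi_{\sigma_t}$, with in addition $\bar x_{\mathcal C}=1$ on the marked cells. Then $\|\bar x\|^2\le3T+1\le4T$. We have $p_\sigma=1$ for true states. For false states, $0\le p_\sigma\le\eta_0/2\le1/4$, and $p_\sigma=0$ if some $\mathcal C_j(\sigma)$ is unmarked. The constraints \eqref{eq:links} are therefore at most zero.

For a true state, \eqref{eq:chain} and \eqref{eq:wall} vanish. Here we use that $(v_t,v_{t+1})$ is the only selected pair starting with $v_t$.

Let $\sigma$ be false. If $\mathcal C_0(\sigma)$ is unmarked, then \eqref{eq:chain} equals $-p_{\sigma+v'}\le0$. If it is marked, then \eqref{eq:chain} is at most $(1+\eta_0)\eta_0/2-\eta_0\le0$. If $\mathcal C_j(\sigma)$ is unmarked, then \eqref{eq:wall} vanishes. If it is marked, then $\mathcal D_i$ is marked only when $h_\sigma(i)=h_{\sigma_t}(i)$, which holds for at most $\gamma$ indices. In that case \eqref{eq:wall} is at most $e\gamma\eta_{j-1}-\eta_j/2\le0$.

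\paragraph{Proof of (b).}
Write $\zeta=10^{-4}4^{-m}/T$ and $p_t=p_{\sigma_t}$. For $t<T$ divisible by $q^j$, put
\[
A_{j,t}=(1+\eta_j)p_t-\eta_j\bar x_{\mathcal C_j(\sigma_t)}-p_{t+q^j}.
\]
By \eqref{eq:chain}, $A_{0,t}\le\zeta$. For $j\ge1$ and $\eta=\eta_{j-1}$, telescoping gives
\[
\sum_{i=0}^{q-1}(1+\eta)^{q-1-i}A_{j-1,t+iq^{j-1}}=p_t-p_{t+q^j}-\sum_{i=0}^{q-1}\eta(1+\eta)^{q-1-i}(\bar x_{\mathcal D_i}-p_t),
\]
where the $\mathcal D_i$ belong to $\sigma_t$. Adding \eqref{eq:wall} for $\sigma_t$ turns the right side into $A_{j,t}$. Since $eq+1\le4q$, induction gives $A_{j,t}\le(4q)^j\zeta$. In particular, $A_{m,0}\le10^{-4}$.

By \eqref{eq:links}, $p_0\ge1-0.0021$ and $\bar x_{\rm root}\le1+10^{-4}$. Since $\eta_m\le1/2$, we get $p_T\ge0.996$. Hence $\ip\xout{u_{v_T}}\ge2p_T-1-\zeta\ge0.99$. \qed

\subsection{Proof of Lemma \ref{lem:counter}}\label{app:counter}
\paragraph{Variables.}
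Let $C_1,C_2\ge100$ be absolute constants chosen below. Put $\Lambda=\sqrt{C_1b}$ and $\eps_0=10^{-8}$. The model is
\[
\theta=\big(w,\ \xi,\ (\Lambda^ly_{l,i})_{0\le l<h,\ i\in[b]}\big).
\]
Here $w\in\R$, $\xi$ is as in Lemma \ref{lem:gadget}, and $y_{l,i}\in\R^k$ is \emph{register} $i$ of level $l$.

\paragraph{Building blocks.}
Fix the following smooth maps. Their first and second derivatives are bounded by absolute constants.
\begin{itemize}
\item $\beta_1,\beta_2,\beta_3:\R\to[0,1]$ rise from $0$ to $1$ on $[0.92,0.94]$, $[0.94,0.96]$ and $[\frac14,\frac12]$, respectively.
\item $\rho:\R\to\R$ vanishes up to $0.9$ and has $0\le\rho'\le1$, with $\rho'=1$ from $0.92$ on.
\item $\nu(v)=\sqrt{1+\|v\|^2}-1$.
\item $\chi$ is radial and convex, vanishes on the unit ball, and has $\|\nabla\chi(y)\|=1$ for $\|y\|\ge1.1$.
\item $\Pi:\R^k\to\mathcal B(0,1.2)$ is the identity on $\mathcal B(0,1.1)$.
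\end{itemize}
Put $s_v(y)=\ip{\Pi(y)}{u_v}$. Since $\|u_v+u_{v'}\|\le1.5$ for $v\ne v'$, at most one label has $s_v(y)>0.9$. Define
\begin{align*}
\lab(y)&=\sum_v\beta_1(s_v(y))u_v,& e(y)&=1-\sum_v\beta_2(s_v(y)),\\
\done_{l,j}&=1-\beta_3\Big(\sum_{i\le j}e(y_{l,i})^2\Big),& a_{l,j}&=\done_{l,j-1}\cdot\Big(1-\sum_v\beta_1(s_v(y_{l,j}))\Big).
\end{align*}
The gate $a_{l,j}$ signals that $j$ is the first register of level $l$ that holds no label. The latest label and the active register are read by
\[
I_h=u_{z_0},\qquad I_l=a_{l,1}I_{l+1}+\sum_{j=2}^ba_{l,j}\lab(y_{l,j-1}),\qquad O_l=\sum_{j=1}^ba_{l,j}\Pi(y_{l,j}).
\]

\paragraph{Losses.}
Every loss contains the public function
\begin{equation}\label{eq:P}
P=\nu(\xin-I_0)+\nu(\xout-O_0)+\chi(x)+\sum_{l=1}^{h-1}\Lambda^{2l-2}\done_{l-1,b}\;\nu\big(O_l-\lab(y_{l-1,b})\big)+C_2\sum_{l,i}\Lambda^{2l}\chi(y_{l,i}).
\end{equation}
For a position $p\in[n]$, the owner of $E_{pT}$ \emph{approves} the second labels of its pairs. The owner of $E_{pT+1}$ approves the first labels of its pairs. For regular lists, only $z_{pT}$ is approved by both. For a party $X\in\{A,B\}$, let $c_X(p,v)=-1$ if $X$ approves $v$ at $p$, and $c_X(p,v)=3$ otherwise.

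A \emph{context} for level $l$ is a tuple $J=(j_{l+1},\dots,j_{h-1})\in[b]^{h-1-l}$. In this context, register $(l,i)$ has position $p(J,i)=ib^l+\sum_{l'>l}(j_{l'}-1)b^{l'}$. The \emph{rewards} of party $X$ are
\begin{equation}\label{eq:H}
H_X=C_1\sum_{l=0}^{h-1}\Lambda^{2l}\sum_J\Big(\prod_{l'>l}a_{l',j_{l'}}\Big)\sum_{i=1}^b\sum_vc_X(p(J,i),v)\,\rho(s_v(y_{l,i})).
\end{equation}

For $t\le N$, select the pairs of $E_t$ at step $(t-1)\bmod T$ of Lemma \ref{lem:gadget}. Their constraints belong to the owner of $E_t$, and the public constraints belong to Alice. Each party has fewer than $|U|^{m+2}$ constraints. Put
\[
\kappa=\mu\log\big(K(1+\mu)/\eps_0\big),\qquad W=10^44^mT(1+\kappa),\qquad \bar H=2\Lambda^{2h}.
\]
Alice gives one device the loss $P+H_A+w$. For each of her constraints $\ell$, she gives another device the loss $P+H_A+w+W\ell(\xi)-\kappa$. Bob does the same with $H_B-w$ in place of $H_A+w$. All remaining devices are \emph{idle} and hold $P-\bar H-1-\kappa$. This proves (a).

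Let $V_X(\xi)=\smax_\mu\big(0,(W\ell(\xi)-\kappa)_\ell\big)$, where $\ell$ runs over the constraints of $X$. This function is convex and nonnegative. It is at most $\eps_0$ wherever all constraints are nonpositive. Grouping the devices gives
\begin{equation}\label{eq:F}
F_\mu=P+\smax_\mu\big(H_A+w+V_A,\ H_B-w+V_B,\ -\bar H-1-\kappa,\dots,-\bar H-1-\kappa\big)-\mu\log K .
\end{equation}

\paragraph{Proof of (b).}
On the closed support of $a_{l,j}$ we have $e(y_{l,j})=1$ and $\sum_{i<j}e(y_{l,i})^2\le1/2$. Hence the gates of one level have disjoint closed supports. Where $\sum_ie(y_{l,i})^2\le1/2$, this sum has a gradient of norm at most $C$. Its Hessian is block diagonal and has norm at most $C$ everywhere. So $\done_{l,j}$, $a_{l,j}$, $I_l$ and $O_l$ are bounded by $C$, and so are their first and second derivatives with respect to the $y$-variables of any one or two levels. These bounds do not depend on $b$ or $h$.

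At each point, at most one context per level contributes to \eqref{eq:H}. The level-$l$ term is therefore at most $C_1b\Lambda^{2l}=\Lambda^{2l+2}$ in absolute value, and $|H_X|\le\bar H$. In the coordinates $\theta$, each derivative at level $l$ gains a factor $\Lambda^{-l}$. The level-$l$ term then has gradient norm at most $C\Lambda^{l+1}$, and Hessian norm at most
\[
C\Lambda^{2l}\big(\Lambda^{-2l}+\sqrt b\,\Lambda^{-2l-1}+b\,\Lambda^{-2l-2}\big)\le C .
\]
The same bounds hold for each level of \eqref{eq:P}. Each term $W\ell$ is affine, with slope at most $10W\sqrt T$. Since $\Lambda^{2h}=C_1^hn$, the smoothness and gradient bounds follow.

The mean of the first two arguments in \eqref{eq:F} is at least $-\bar H$. So the idle devices have total weight at most $\eps_0/(1+\mu)$, and they add at most $\eps_0$ to $F_\mu$. Also, $F_\mu\ge-\bar H+\mu\log(2/K)$ everywhere. At $\theta=0$ we have $P\le1$, $H_X=0$ and $V_X\le\eps_0$. Hence $F_\mu(0)-\inf F_\mu\le\bar H+2$.

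\paragraph{Proof of (c).}
Let $g$ be a subgradient at $\theta$ with $\|g\|\le\eps_1$, where $\eps_1=\eps_0$ if $h=1$ and $\eps_1=\eps_0/\Lambda$ otherwise. By \eqref{eq:F}, for some weights $\lambda_A,\lambda_B\ge0$ with $1-\eps_0\le\lambda_A+\lambda_B\le1$, the vector $g$ is a subgradient of
\begin{equation}\label{eq:mix}
P+\lambda_A(H_A+w+V_A)+\lambda_B(H_B-w+V_B).
\end{equation}
The $w$-coordinate gives $|\lambda_A-\lambda_B|\le\eps_0$, so both weights lie in $[\frac13,\frac23]$. Consequently $\bar c(p,v)=\lambda_Ac_A(p,v)+\lambda_Bc_B(p,v)$ satisfies
\begin{equation}\label{eq:signs}
\bar c(p,z_{pT})\le-\tfrac23,\qquad \bar c(p,v)\ge\tfrac13\quad(v\ne z_{pT}).
\end{equation}

\emph{Step 1: registers are bounded.}
The gradient of \eqref{eq:mix} with respect to $y=y_{l,i}$ has norm at most $\eps_1\Lambda^l\le\Lambda^{2l}$. Split it into three parts: the confinement $C_2\Lambda^{2l}\nabla\chi(y)$, the gradient of the register's own reward, and the rest.

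The rest has two sources. The other terms of \eqref{eq:P} contribute at most $C\Lambda^{2l}$. The gates that multiply lower-level rewards contribute at most $C\sum_{l'<l}\Lambda^{2l'+2}$. So the rest has norm at most $C_0\Lambda^{2l}$, and the own reward has gradient norm at most $C_0C_1\Lambda^{2l}$, where $C_0$ does not depend on $C_1$ or $C_2$. Choose $C_1=100(C_0+1)$ and $C_2=2(C_0C_1+C_0+1)$. If $\|y\|\ge1.1$, the confinement cannot be cancelled. Hence every register has $\|y\|<1.1$.

\emph{Step 2: registers are free or locked.}
Call a register \emph{free} if $s_v(y)<0.92$ for all $v$. Call a register with position $p$ \emph{locked} if $s_{z_{pT}}(y)>0.96$. Suppose that some context $J$ for level $l$ has gate product one. This holds trivially for $l=h-1$. We show that every register of level $l$ is free or locked.

Let $p=p(J,i)$ and $u=u_{z_{pT}}$. Suppose that $y=y_{l,i}$ is not locked, and differentiate in the direction $u-y$, whose norm is at most $2.1$. The confinement has a nonpositive derivative, since $\chi$ is convex and $\chi(u)=0$. The own reward has derivative
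\begin{equation}\label{eq:own}
C_1\Lambda^{2l}\sum_v\bar c(p,v)\,\rho'(s_v(y))\,\big(\ip u{u_v}-s_v(y)\big).
\end{equation}
For the true label, the last factor is at least $0.04$. For a false label with $\rho'\ne0$, it is at most $\frac18-0.9$. By \eqref{eq:signs}, every term of \eqref{eq:own} is nonpositive. If the register is not free, then \eqref{eq:own} is at most $-C_1\Lambda^{2l}/40<-2.1(C_0+1)\Lambda^{2l}$. This contradicts the bounds of Step 1.

\emph{Step 3: reading the counter.}
Call a level \emph{full} if all its registers are locked. If level $l$ is not full, let $j_l$ be its first free register. Then $a_{l,j_l}=1$ and the other gates of this level vanish, on a whole neighborhood of $\theta$. So Step 2 applies to level $l-1$.

Suppose that the top level is not full, and descend in this way. Either we meet a full level, or no level is full. We rule out both cases. In each case we move a free register toward its true label. By Step 2, its confinement and its own reward have nonpositive derivatives in that direction.

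\emph{Case 1: the first full level met is $l-1$.}
Registers $(l-1,b)$ and $(l,j_l)$ have the same position $p$. Put $u=u_{z_{pT}}$ and $y=y_{l,j_l}$. Near $\theta$, the only other term that depends on $y$ is $\Lambda^{2l-2}\nu(y-u)$. Since $y$ is free, $\|y-u\|\ge0.08$, so $\nu(y-u)\ge0.003$. By convexity, the derivative of \eqref{eq:mix} in the direction $u-y$ is at most $-0.003\Lambda^{2l-2}$. It is also at least $-2.1\eps_1\Lambda^l=-2.1\eps_0\Lambda^{l-1}$. Since $l\ge1$, this is a contradiction.

\emph{Case 2: no level is full.}
Let $p$ be the position of $y=y_{0,j_0}$. Put $u^-=u_{z_{(p-1)T}}$ and $u=u_{z_{pT}}$. By downward induction, $I_l$ is the vector of the true label at position $\sum_{l'\ge l}(j_{l'}-1)b^{l'}$. Hence $I_0=u^-$ and $O_0=y$ near $\theta$.

By regularity, Lemma \ref{lem:gadget} applies to the path $z_{(p-1)T},\dots,z_{pT}$. Let $\theta^*$ be $\theta$ with $(x,\xin,\xout,y)$ replaced by $(x^*,u^-,u,u)$. Apart from the confinement and reward of $y$, the terms of \eqref{eq:mix} that depend on these variables coincide near $\theta$ with the convex function
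\[
\Psi=\nu(\xin-u^-)+\nu(\xout-y)+\chi(x)+\lambda_AV_A+\lambda_BV_B .
\]
Lemma \ref{lem:gadget}(a) gives $\Psi(\theta^*)\le\eps_0$. Therefore
\[
-\eps_0\|\theta^*-\theta\|\le\ip g{\theta^*-\theta}\le\eps_0-\Psi(\theta).
\]
The inequalities $\|v\|\le\nu(v)+1$ and $\|x\|\le\chi(x)+1.1$ give $\|\theta^*-\theta\|\le\Psi(\theta)+10$. So $\Psi(\theta)\le12\eps_0$.

All terms of $\Psi$ are nonnegative. Hence $\|\xin-u^-\|$ and $\|\xout-y\|$ are at most $10^{-3}$, and $V_A,V_B\le1$. Every constraint is then at most $(1+\kappa)/W=10^{-4}4^{-m}/T$. Lemma \ref{lem:gadget}(b) gives $\ip yu\ge0.98$, although $y$ is free. This is a contradiction.

So the top level is full. Register $(h-1,b)$ has position $n$. Its inner product with $u_{z_N}$ exceeds $0.96$, and its inner product with any other $u_v$ is at most $0.9$. The label with the largest inner product is therefore $z_N$, even after a perturbation of norm $0.01$. \qed

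\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Take $M=Z^{12}$ and $|U|=Z^{31}$. We first prove a lower bound of $D(nT-2)$ rounds whenever $n=b^h$ and $T=q^m$ satisfy, for a large absolute constant $C$,
\begin{equation}\label{eq:cond}
C^h\omega n\le N_\eps,\qquad C\sqrt\omega\,4^mT^{3/2}m\log Z\le\Gamma,\qquad (Cqm\log Z)^{2m+2}+Cbh\log Z\le d .
\end{equation}
These conditions imply $N=nT\le Z^2$. The lists contain at most $4Z^{14}$ labels, so they are regular with probability at least $0.99$.

\paragraph{The instance.}
Take two balanced binary trees with $|U|^{m+2}$ vertices each, and join their roots by a path of $D$ edges. Alice controls one tree and Bob the other. The maximum degree is three, $K\le Z^{Cm}$, and the diameter is at most $D+2\log_2K$.

Let $L_0=C^h$ and $\eps_1=1/(C\sqrt\omega)\le0.01$ be the smoothness constant and the threshold in Lemma \ref{lem:counter}. Put $\tau=\eps L_0/(\eps_1L)$ and $\alpha=\tau\eps/\eps_1$. Let $\tilde f_i$ be the losses of that lemma for the regularization parameter $\mu/\alpha\le L\mu/\eps^2$. Set
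\[
f_i(\theta)=\alpha\tilde f_i(\theta/\tau).
\]
These losses are $L$-smooth, and $F_\mu(\theta)=\alpha\tilde F_{\mu/\alpha}(\theta/\tau)$. The first condition in \eqref{eq:cond} bounds the initial gap by $\Delta$. It also bounds the first gradient term of Lemma \ref{lem:counter}(b), after scaling, by $\frac12\sqrt{L\Delta}\le G/2$. The second condition bounds the other gradient term by $G/2$. The third says that the construction fits in $\R^d$; the losses ignore unused coordinates. The values $|f_i(0)|$ are at most $Z^C\eps^2/L$. So Assumptions 1--3 hold.

If $\theta$ is $\eps$-stationary, then $\tilde F_{\mu/\alpha}$ has a subgradient of norm at most $\eps_1$ at $\hat\theta/\tau$. Also $\|\theta-\hat\theta\|/\tau\le\eps_1$. For regular lists, $\theta$ therefore determines $z_N$.

\paragraph{Simulation by two parties.}
Suppose that a protocol succeeds in $D(N-2)$ rounds. The interior vertices of the path have public losses. A message that one root sends along the path in round $t$ cannot affect the messages of the other root before round $t+D$. So in exchange $s$, each party can send all the messages that its root puts on the path in rounds $(s-1)D+1,\dots,sD$.

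After $N-2$ exchanges, Alice knows the output of her root. She announces the decoded label in one more exchange. The total length is at most $2BDN+\lceil\log_2|U|\rceil\le3Z^4$ bits, so $M=Z^{12}$ satisfies the hypothesis of Lemma \ref{lem:path}. For some value of the shared randomness, the label is $z_N$ with probability at least $0.99\cdot\frac23$. This contradicts Lemma \ref{lem:path}.

\paragraph{Choice of parameters.}
For (b), take $h=m=1$, so that $\omega=1$. Let $b$ be the largest integer, and $q$ the largest power of two, allowed by the first two conditions in \eqref{eq:cond}. Then $n=\Theta(N_\eps)$ and $T=\Theta((\Gamma/\log Z)^{2/3})$. The third condition follows from the assumption on $d$.

For (a), put $s=\sqrt{\log Z\log\log Z}$ and $b=q=2^{\lceil s\rceil}$. If $h,m\le(\log_2Z)/s$, then each of $C^h$, $4^m$, $bh\log Z$ and $(Cm\log Z)^{2m+2}$ is $2^{\mathcal O(s)}$. So, for an absolute constant $C'$, the conditions \eqref{eq:cond} hold whenever $h,m\ge1$ and
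\[
b^h\le2^{-C's}N_\eps,\qquad q^m\le2^{-C's}\min\{\Gamma^{2/3},\sqrt d\}.
\]
The hypothesis of (a) ensures that such $h$ and $m$ exist. Taking the largest ones loses only a further factor $bq=2^{\mathcal O(s)}$. Finally, $m=\mathcal O(\sqrt{\log Z})$ gives the bound on $K$. \qed

\end{document}
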